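\documentclass[review,authoryear]{elsarticle}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algpseudocode,algorithm}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\ann}{\operatorname{Ann}}
\newcommand{\vis}{\operatorname{vis}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\sO}{\widetilde{O}}

\begin{document}

\begin{frontmatter}
\title{A Deterministic Block Wiedemann Algorithm for Calculating the
Minimal Annihilating Polynomials of Sparse Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast algorithms in exact linear algebra for general sparse matrices
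rely on random choices. We give a deterministic method that works over
every field. Suppose that an $n\times n$ matrix can be multiplied by a
vector with $\sO(n)$ arithmetic operations, and let $2<\omega\le3$ be
a feasible exponent of matrix multiplication. Then the minimal
annihilating polynomials of all the unit vectors are calculated with
$\sO(n^{3-1/(\omega-1)})$ arithmetic operations. So are the minimal and
characteristic polynomials, the determinant, the rank, a basis of the
null space and, if it exists, the inverse. The exponent is smaller than
$\omega$; it is $2.5$ for $\omega=3$ and below $2.271$ for
$\omega=2.3714$. The main tool is a block Wiedemann algorithm in which
the left projection is not random but is constructed by binary
splitting.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Many matrices that arise in exact calculation are large and sparse.
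Since elimination destroys sparsity, such a matrix $A$ of order $n$ is
usually treated as a black box that multiplies vectors. In this
introduction we call $A$ \emph{sparse} if one product costs $\sO(n)$
arithmetic operations, where $\sO$ omits logarithmic factors. We fix
$2<\omega\le3$ such that two matrices of order $n$ can be multiplied
with $O(n^\omega)$ operations.

Tajima, Ohara and Terui have based exact algorithms for eigenvectors,
generalized eigenspaces and Jordan structure on the minimal annihilating
polynomials of the unit vectors \citep{TOT18b,TOT22,TOT25}. In
\citet{TOT18a}, they obtain candidates for all of these, called pseudo
annihilating polynomials, from one random row vector and the
factorization of the characteristic polynomial. The candidates are
cheap, but certifying them takes up to $n^2$ matrix-vector products.
Thus a certified answer costs $\sO(n^3)$ operations even for a sparse
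matrix.

Dependence on randomness is common to the whole subject. The method of
\citet{Wie86} gives the minimal polynomial, the determinant and the
rank of a sparse matrix with $\sO(n^2)$ operations, using random
projections and preconditioners \citep[see also][]{KS91}. The block
version \citep{Cop94,KV04} and the black box methods for the
characteristic polynomial \citep{Ebe00,Vil00,DPS09} are also
randomized. \citet{EGGSV07} gave Las Vegas algorithms for the inverse,
the rank and the null space with $\sO(n^{3-1/(\omega-1)})$ operations
over sufficiently large fields. Their approach was accelerated by
\citet{CK22} and extended to Smith forms modulo $p^2$ by \citet{Gie26}.
Wiedemann did give a deterministic variant for a \emph{single} vector.
For the problems above, however, the best deterministic bounds known to
us for general sparse matrices are those of dense linear algebra, with
exponent $\omega$ \citep{IMH82,ZLS15,NP21,NPV24}.

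In this paper we show that randomness is not needed to go below that
exponent. For a sparse matrix over an arbitrary field, we calculate all
the unit minimal annihilating polynomials deterministically with
\[
  \sO\bigl(n^{3-1/(\omega-1)}\bigr)
  =\sO\bigl(n^{\omega-(\omega-2)^2/(\omega-1)}\bigr)
\]
arithmetic operations. The same bound holds for the minimal and
characteristic polynomials, the determinant, the rank, a basis of the
null space and the inverse of a nonsingular matrix
(Corollary~\ref{cor:sparse}). In particular, the Las Vegas bound of
\citet{EGGSV07} is attained deterministically. We use no polynomial
factorization, no field extension and no product by the transpose of
$A$. The fastest randomized methods remain faster than ours.

These results follow from a deterministic block Wiedemann algorithm
(Theorem~\ref{thm:block}). Given an $n\times b$ matrix $U$ with
$b\le n$, it finds all the linear relations among the columns of
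$U,AU,A^2U,\dots$ with $\sO(n)$ products of $A$ or $U$ by a vector and
$\sO(n^2+nb^{\omega-1})$ further operations. The algorithm keeps the
pattern of \citet{TOT18a}: project, verify the candidates, and repair
those that fail. What is new is that the failures are used to construct
the projection. The residual of a candidate either has an annihilating
polynomial of small degree, which repairs the candidate, or yields one
sparse row vector that detects many new dimensions of the Krylov space.
Binary splitting lets us process all the candidates in this way with
fast polynomial matrix arithmetic.

Some ingredients have precedents. Our recursion has the shape of
recursive Gaussian elimination \citep{IMH82}. Choosing rows from the
nonzero entries of a residual appears in the linear system solver of
\citet{MS00}. The benefit of structured blocks in Horner's rule is
central to \citet{EGGSV07}.

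Section~\ref{sec:ann} fixes notation and recalls known tools.
Section~\ref{sec:pseudo} introduces pseudo annihilating modules.
Section~\ref{sec:split} constructs row vectors by binary splitting, and
Section~\ref{sec:block} uses them to calculate annihilating modules.
Section~\ref{sec:unit} treats the unit minimal annihilating polynomials
and the other problems.

\section{Minimal annihilating polynomials and annihilating modules}
\label{sec:ann}

Let $\K$ be any field and $A\in\K^{n\times n}$. We write $E$ for an
identity matrix and $\bm e_j$ for the $j$-th unit vector. The $j$-th
\emph{unit minimal annihilating polynomial} $\pi_{A,j}(\lambda)$ is the
monic polynomial $f$ of least degree with $f(A)\bm e_j=\bm0$.

We treat several vectors together. Let $U\in\K^{n\times b}$ with
$1\le b\le n$. For $\bm p=\sum_i\bm p_i\lambda^i\in\K[\lambda]^b$,
define its \emph{residual}
\[
  [\bm p]=\sum_iA^iU\bm p_i\in\K^n .
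\]
We have $[f\bm p]=f(A)[\bm p]$ for $f\in\K[\lambda]$.

\begin{defn}
The \emph{annihilating module} of $U$ is
$\ann(A,U)=\{\bm p\in\K[\lambda]^b\mid[\bm p]=\bm0\}$.
\end{defn}

This module has codimension at most $n$ over $\K$, hence is free of
rank $b$. A basis is written as the columns of a matrix. For
$U=\bm e_j$, the module is generated by $\pi_{A,j}$.

For a polynomial matrix $P$, let $|P|$ be the sum of the degrees of its
nonzero columns. We call $P$ \emph{reduced} if the leading coefficient
vectors of its columns are linearly independent. If $P$ has $b$ rows,
let $[P]$ be the matrix of the residuals of its columns, and let
\[
  L(P)=\{[P\bm c]\mid \bm c\text{ is a polynomial vector}\}
\]
be the $A$-invariant subspace that they generate. A nonsingular
$C\in\K[\lambda]^{k\times k}$ satisfies
\begin{equation}
  \label{eq:codim}
  \dim_\K\bigl(\K[\lambda]^k/C\K[\lambda]^k\bigr)=\deg\det C\le|C|,
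\end{equation}
with equality if $C$ is reduced. Therefore
\begin{equation}
  \label{eq:upper}
  \dim L(P)\le|C|\quad\text{if $C$ is nonsingular and $[PC]=0$.}
\end{equation}

A \emph{product} means a multiplication of $A$ or $U$ by a vector over
$\K$. Other arithmetic operations and zero tests in $\K$ are counted
separately as \emph{operations}. Most of our procedures have the cost
\begin{equation}
  \label{eq:cost}
  \sO(n)\text{ products and }\sO(n^2+nb^{\omega-1})\text{ operations.}
\end{equation}

We first recall Horner's rule in the form that we need.

\begin{prop}
\label{prop:horner}
Let $P\in\K[\lambda]^{b\times k}$. With $O(|P|+k)$ products and
$O(n(|P|+k))$ operations, one can calculate $[P]$ and the polynomial
matrix $N$ such that
\begin{equation}
  \label{eq:horner}
  (\lambda E-A)N=UP-[P].
\end{equation}
Each nonzero column of $N$ has smaller degree than the corresponding
column of $P$.
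\end{prop}
\begin{proof}
For a column $\bm p$ of degree $d$, put $\bm y_d=U\bm p_d$ and
$\bm y_i=A\bm y_{i+1}+U\bm p_i$ for $i=d-1,\dots,0$. Then
$\bm y_0=[\bm p]$, and the corresponding column of $N$ is
$\sum_{i=1}^d\bm y_i\lambda^{i-1}$.
\end{proof}

We use the following results, all deterministic and valid over every
field. In (T3)--(T6), $F$ is a polynomial matrix with at most $k$ rows
and $k$ columns. Throughout the list, $d\ge1$.
\begin{itemize}
\item[(T1)] Multiplication, division, greatest common divisors and
  Pad\'e approximation in degree $d$ cost $\sO(d)$ operations.
  Multiplying two $k\times k$ matrices of degree $d$ costs
  $\sO(k^\omega d)$ \citep{CK91,BGY80}.
\item[(T2)] For a matrix in $\K^{n\times k}$ with $k\le n$, a maximal
  nonsingular submatrix, its inverse and a basis of the right kernel
  cost $O(nk^{\omega-1})$ \citep{IMH82}.
\item[(T3)] A reduced basis of
  $\{\bm p\mid F\bm p\equiv\bm0\bmod\lambda^d\}$ costs
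  $\sO(k^\omega d)$ \citep{GJV03}.
\item[(T4)] If $\deg F\le d$, a maximal set of columns (or rows) that
  are independent over $\K(\lambda)$ costs $\sO(k^\omega d)$
  \citep{LNVZ22}.
\item[(T5)] Let $F$ have full row rank, let the integer $s_i\ge0$ bound
  the degree of its $i$-th column, and put $\xi=\sum s_i$. A basis $Z$
  of the right kernel of $F$ such that
  $\operatorname{diag}(\lambda^{s_i})Z$ is reduced costs
  $\sO(k^{\omega-1}(\xi+k))$. It satisfies
  $|\operatorname{diag}(\lambda^{s_i})Z|\le\xi$ \citep{ZLS12}.
\item[(T6)] If $F$ is nonsingular, $\det F$ costs
  $\sO(k^{\omega-1}(|F|+k))$ \citep{LNZ17}.
\end{itemize}

We also need (T5) with row degrees in place of column degrees. It
follows by the standard technique of partial linearization
\citep[cf.][]{GSSV12}.

\begin{lem}
\label{lem:kernel}
Let $F$ have full row rank and at most $k$ columns, with
$|F^T|\le\xi$. A reduced basis $Z$ of the right kernel of $F$, with
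$|Z|\le2(\xi+k)$, is calculated with $\sO(k^{\omega-1}(\xi+k))$
operations.
\end{lem}
\begin{proof}
Put $d=\lfloor\xi/k\rfloor+1$. Write each row as
$\bm f=\sum_{j=0}^u\lambda^{jd}\bm f_j$, where $\deg\bm f_j<d$ and
$u=\lfloor(\deg\bm f)/d\rfloor$. Replace the equation $\bm f\bm p=0$ by
\[
  \bm f_j\bm p-y_j+\lambda^dy_{j+1}=0\qquad(0\le j\le u),
\]
where $y_0=y_{u+1}=0$ and $y_1,\dots,y_u$ are new unknowns. These
equations imply $\bm f\bm p=0$. Conversely, if $\bm f\bm p=0$, they
have the unique solution
\[
  y_j=\sum_{i\ge j}\lambda^{(i-j)d}\bm f_i\bm p
     =-\sum_{i<j}\lambda^{(i-j)d}\bm f_i\bm p .
\]
The first expression shows that $y_j$ is a polynomial, and the second
that $\deg y_j<\deg\bm p$ for $\bm p\ne\bm0$. Hence deleting the new
coordinates maps a reduced basis of the new kernel to a reduced basis
of the kernel of $F$. We have added equally many rows and columns, at
most $k$ of each, without changing the rank of the kernel. So the new
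matrix has full row rank, and (T5) applies with all $s_i=d$.
\end{proof}

\section{Pseudo annihilating modules}
\label{sec:pseudo}

Direct elimination on the Krylov vectors costs $O(n^\omega)$
operations. As in the block Wiedemann method, we look at these vectors
only through a few row vectors.

\begin{defn}
Let $V$ be a matrix over $\K$ with $n$ columns. The \emph{pseudo
annihilating module} of $U$ with respect to $V$ is
\[
  \ann'_V(A,U)=\{\bm p\in\K[\lambda]^b\mid
  VA^t[\bm p]=\bm0\text{ for all }t\ge0\}.
\]
For a polynomial matrix $P$ with $b$ rows, the \emph{visible dimension}
$\vis(V,P)$ is the dimension of the space of linear forms on $L(P)$
spanned by the rows of $V,VA,VA^2,\dots$.
\end{defn}

We have $\ann(A,U)\subset\ann'_V(A,U)$. This is the block counterpart of
the fact that a pseudo annihilating polynomial divides the true one.
Note that $\vis(V,P)\le\dim L(P)\le n$, and that $\vis(V,P)$ does not
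decrease when rows are added to $V$ or columns are added to $P$.

The infinitely many conditions in the definition can be handled at once
if we know $b$ independent elements of $\ann(A,U)$. They need not form
a basis.

\begin{prop}
\label{prop:pseudo}
Suppose that a nonsingular $R_0\in\K[\lambda]^{b\times b}$ with
$[R_0]=0$ and $|R_0|=\sO(n)$ is given. Let $V$ have $\sO(b)$ rows and
$\sO(n)$ nonzero entries. Then a reduced basis $P$ of $\ann'_V(A,U)$ is
calculated at the cost \eqref{eq:cost}, and $|P|\le n$.
\end{prop}
\begin{proof}
If $V$ has no rows, take $P=E$. Otherwise let
$G=V(\lambda E-A)^{-1}U$. By \eqref{eq:horner}, $G\bm p$ is the sum of
a polynomial vector and $\sum_{t\ge0}VA^t[\bm p]\lambda^{-t-1}$. Thus
$\bm p\in\ann'_V(A,U)$ if and only if $G\bm p$ is polynomial.

Calculate $N=(\lambda E-A)^{-1}UR_0$ by Proposition~\ref{prop:horner}.
Its columns have $\sO(n)$ coefficient vectors in total, so $VN$ costs
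$\sO(n^2)$ operations. The matrix
\[
  F=\begin{pmatrix}R_0\\VN\end{pmatrix}
   =\begin{pmatrix}E\\G\end{pmatrix}R_0
\]
has full column rank, and $|F|=|R_0|$. Lemma~\ref{lem:kernel}, applied
to $F^T$, gives a basis $Y$ of the left kernel of $F$ with
$|Y^T|=\sO(n)$. Applied to $Y$, it gives a reduced basis of the right
kernel of $Y$. Both steps cost $\sO(nb^{\omega-1})$ operations.

The right kernel of $Y$ consists of the polynomial vectors in the
column space of $F$ over $\K(\lambda)$. These are the vectors with
upper part $\bm p\in\ann'_V(A,U)$ and lower part $G\bm p$. So the upper
$b$ rows of the calculated basis form a basis $P$ of $\ann'_V(A,U)$. It
is reduced because $\deg G\bm p<\deg\bm p$. Finally, $\ann'_V(A,U)$ has
codimension at most $n$, and \eqref{eq:codim} gives $|P|\le n$.
\end{proof}

The candidate $P$ is a basis of $\ann(A,U)$ exactly when $[P]=0$, which
is checked with $O(n)$ products. It remains to find $R_0$ and a
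suitable $V$.

\section{Construction of row vectors by binary splitting}
\label{sec:split}

The \emph{linear complexity} of a sequence $(a_t)_{0\le t<\tau}$ is the
least degree $d$ of a nonzero polynomial $g=\sum g_i\lambda^i$ such
that $\sum_ig_ia_{t+i}=0$ for $0\le t<\tau-d$. Equivalently, it is the
least degree of the denominator of a strictly proper fraction whose
expansion begins with $\sum_{t<\tau}a_t\lambda^{-t-1}$. We write
$\den\varphi$ for the monic denominator of $\varphi$ in lowest terms.
Two strictly proper fractions with denominators of degrees $d$ and $d'$
are equal if their first $d+d'$ coefficients agree.

We begin with one residual vector $\bm w$. We look for a sparse row
vector that detects a long part of its Krylov sequence.

\begin{expl}
Let $A$ be diagonal with distinct diagonal entries, and let
$\bm w=(1,\dots,1)^T$. The minimal annihilating polynomial of $\bm w$
has degree $n$, but every coordinate of $(A^t\bm w)_t$ has linear
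complexity one. No unit row vector is useful here. On the other hand,
a sum of $\delta$ different coordinates has linear complexity $\delta$.
\end{expl}

Sums of few coordinates always suffice, even over the field with two
elements.

\begin{lem}
\label{lem:leaf}
Let $\bm w\in\K^n$ and let $\delta\ge1$ be an integer. With $4\delta$
products and $\sO(n\delta)$ operations, one can find one of the
following:
\begin{enumerate}
\item[\rm(i)] a nonzero polynomial $q$ with $\deg q<2\delta$ and
  $q(A)\bm w=\bm0$;
\item[\rm(ii)] a row vector $\bm v\in\{0,1\}^n$ with at most $2\delta$
  ones such that $(\bm vA^t\bm w)_{0\le t<4\delta}$ has linear
  complexity at least $\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Calculate $A^t\bm w$ for $t<4\delta$. For each coordinate, test by
Pad\'e approximation whether its sequence has linear complexity less
than $\delta$. If some coordinate fails the test, return its unit row
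vector. Otherwise the $i$-th sequence consists of the first $4\delta$
coefficients of a fraction $\varphi_i$ whose denominator $q_i$ has
degree less than $\delta$.

Form the least common multiple of $q_1,q_2,\dots$ successively, and
stop as soon as its degree is at least $2\delta$. If this never
happens, return $q=\lcm(q_1,\dots,q_n)$. The $i$-th entry of
$q(A)\bm w$ is the coefficient of $\lambda^{-1}$ in the polynomial
$q\varphi_i$, so (i) holds.

Otherwise keep only the coordinates at which the degree has increased,
and renumber them as $1,\dots,u$. We have $u\le\min\{n,2\delta\}$. Put
$l_i=\lcm(q_i,\dots,q_u)$ and $l_{u+1}=1$, so that
$2\delta\le\deg l_1<3\delta$. Starting from $\psi_0=0$, choose
$\psi_i\in\{\psi_{i-1},\psi_{i-1}+\varphi_i\}$ so as to maximize the
degree of
\[
  \Phi_i=\lcm(\den\psi_i,\,l_{i+1}).
\]
Note that $\Phi_0=l_1$ and $\Phi_u=\den\psi_u$.

Let an irreducible polynomial $f$ have exponents $\alpha$, $\beta$ and
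$\gamma$ in $\den\psi_{i-1}$, $q_i$ and $l_{i+1}$, respectively. Its
exponent in $\Phi_{i-1}$ is $\max\{\alpha,\beta,\gamma\}$. If
$\alpha>\beta$, both choices of $\psi_i$ preserve this exponent. If
$\alpha=\beta$ the first choice preserves it, and if $\alpha<\beta$ the
second does. In these two cases the other choice lowers it by at most
$\max\{\beta,\gamma\}-\gamma$, which is the exponent of $f$ in
$l_i/l_{i+1}$. So the losses of degree for the two choices add up to at
most $\deg(l_i/l_{i+1})$, and
\[
  \deg\Phi_i\ge\deg\Phi_{i-1}-\tfrac12\deg(l_i/l_{i+1}).
\]
Summing over $i$ gives
$\deg\den\psi_u\ge\frac12\deg l_1\ge\delta$.

Return the vector $\bm v$ that has a one at each coordinate whose
fraction was added. The sequence $(\bm vA^t\bm w)_{t<4\delta}$ consists
of the first coefficients of $\psi_u$, and $\deg\den\psi_u<3\delta$. A
fraction with the same $4\delta$ coefficients and a denominator of
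degree less than $\delta$ would equal $\psi_u$, which is impossible.
Hence (ii) holds. Apart from the products, we have used (T1) $O(n)$
times in degree $O(\delta)$.
\end{proof}

Applying Lemma~\ref{lem:leaf} to several residuals separately is not
enough, since all the resulting rows might detect the same dimensions.
We therefore first make the remaining residuals invisible, for a
limited number of steps, to the rows already chosen. By allowing
polynomial combinations of the columns, we lose only a few columns for
each row.

\begin{lem}
\label{lem:refine}
Let $P\in\K[\lambda]^{b\times k}$, let $V$ have $\rho$ rows, and let
$a,\delta\ge1$ be integers. There is a matrix
$Q\in\K[\lambda]^{k\times\tilde k}$ of rank $\tilde k\ge k-a\rho$ and
degree at most $\delta$ such that
\begin{equation}
  \label{eq:blind}
  VA^t[PQ]=0\qquad(0\le t<a\delta).
\end{equation}
Given $H_t=VA^t[P]$ for $t<(a+1)\delta$, it is calculated with
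$\sO((k+\rho)^\omega a\delta)$ operations.
\end{lem}
\begin{proof}
Let $\mathcal Q$ be the $\K$-space of the vectors
$\bm q=\sum_{i\le\delta}\bm q_i\lambda^i$ such that
\[
  VA^t[P\bm q]=\sum_iH_{t+i}\bm q_i=\bm0\qquad(0\le t<a\delta).
\]
Then $\dim\mathcal Q\ge k(\delta+1)-a\rho\delta$. Let $\tilde k$ be the
rank of $\mathcal Q$ over $\K(\lambda)$. The projection onto a suitable
set of $\tilde k$ coordinates is injective on $\mathcal Q$, so
$\dim\mathcal Q\le\tilde k(\delta+1)$. It follows that
$\tilde k\ge k-a\rho$.

Put $H=\sum_{t<(a+1)\delta}H_t\lambda^{t+1}$ and
$\bar{\bm q}=\lambda^\delta\bm q(1/\lambda)$. The coefficient of
$\lambda^{t+\delta+1}$ in $H\bar{\bm q}$ is $\sum_iH_{t+i}\bm q_i$ for
$0\le t<a\delta$. Hence $\bm q\in\mathcal Q$ if and only if
$\bar{\bm q}$ is the upper part of a solution $\bm z$ of
\[
  \begin{pmatrix}H&-E\end{pmatrix}\bm z\equiv\bm0
  \pmod{\lambda^{(a+1)\delta+1}}
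\]
with $\deg\bm z\le\delta$. Calculate a reduced basis of all the
solutions by (T3). Since it is reduced, each solution of degree at most
$\delta$ is a $\K[\lambda]$-combination of its columns of degree at
most $\delta$. Reversal preserves the rank over $\K(\lambda)$. So the
reversed upper parts of these columns lie in $\mathcal Q$ and have rank
$\tilde k$. Select $\tilde k$ independent ones by (T4).
\end{proof}

Algorithm~\ref{alg:split} combines the two lemmas along a binary tree.
Matrices with no rows or no columns are allowed.

\begin{algorithm}[ht]
\caption{Constructing row vectors and relations by binary splitting}
\label{alg:split}
\begin{algorithmic}[1]
\Input{$P\in\K[\lambda]^{b\times k}$; integers $\delta\ge1$ and
  $h\ge0$ with $k\le2^h$;}
\Output{$(V,C)$ as in Proposition~\ref{prop:split};}
\Function{Split}{$P$, $\delta$, $h$}
\If{$k=0$} \Return empty matrices;
\ElsIf{$k=1$}
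  \State apply Lemma~\ref{lem:leaf} to $\bm w=[P]$;
  \State in case (i), \Return $V$ with no rows and $C=(q)$;
  \State in case (ii), \Return $V=(\bm v)$ and $C$ with no columns;
\EndIf
\State write $P=(P_1\ P_2)$, where $P_1$ has $\lceil k/2\rceil$ columns;
\State $(V_1,C_1)\gets$ \Call{Split}{$P_1$, $\delta$, $h-1$};
\State calculate $Q$ by Lemma~\ref{lem:refine} for $P_2$, $V_1$ and
  $a=h+4$;
\State $(V_2,C_2)\gets$ \Call{Split}{$P_2Q$, $\delta$, $h-1$};
\State \Return $V=\begin{pmatrix}V_1\\V_2\end{pmatrix}$ and
  $C=\begin{pmatrix}C_1&0\\0&QC_2\end{pmatrix}$;
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{prop}
\label{prop:split}
Let Algorithm~\ref{alg:split} return $V$ with $\rho$ rows and $C$ with
$k'$ columns. Then:
\begin{enumerate}
\item[\rm(a)] $[PC]=0$, $C$ has rank $k'$, and
  $\deg C\le(h+2)\delta$;
\item[\rm(b)] $\rho\le k$ and $k-k'\le(h+3)^2\rho$;
\item[\rm(c)] $\vis(V,P)\ge\delta\rho$. In particular, $V$ has at most
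  $2n$ nonzero entries.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\bm v_1,\dots,\bm v_\rho$ be the rows of $V$. By induction on $h$,
we prove (a), (b) and the following assertion.
\begin{enumerate}
\item[(d)] There are vectors $\bm w_j=[P\bm c_j]$ for $1\le j\le\rho$,
  with $\deg\bm c_j\le h\delta$, such that
  $(\bm v_jA^t\bm w_j)_{t<4\delta}$ has linear complexity at least
  $\delta$, and $\bm v_iA^t\bm w_j=0$ for $i<j$ and $0\le t<5\delta$.
\end{enumerate}
For $k\le1$, these follow from Lemma~\ref{lem:leaf}. Let $k\ge2$, and
let $V_1$ and $V_2$ have $\rho_1$ and $\rho_2$ rows.

Assertion (a) follows from the induction hypothesis, since $Q$ has full
column rank and degree at most $\delta$. The matrices $P_1$ and $P_2Q$
have at most $k$ columns together, so $\rho\le k$. Adding the numbers
of columns lost in the first call, in the passage from $P_2$ to $P_2Q$,
and in the second call, we obtain
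\[
  k-k'\le(h+2)^2\rho_1+(h+4)\rho_1+(h+2)^2\rho_2\le(h+3)^2\rho .
\]
For (d), take the vectors $\bm w_j$ of the first call followed by those
of the second. The latter have the form $[P_2Q\bm c]$ with
$\deg\bm c\le(h-1)\delta$, so the degree bound holds. Such a vector is
a $\K$-combination of the columns of $A^s[P_2Q]$ with
$s\le(h-1)\delta$. For $t<5\delta$ we have $s+t<(h+4)\delta$, so
$V_1A^t$ annihilates it by \eqref{eq:blind}. The remaining conditions
in (d) concern only one of the two calls, and hold by induction.

For (c), we show that the $\delta\rho$ forms $\bm v_iA^s$ with
$0\le s<\delta$ are independent on $L(P)$. Suppose that
$\sum_i\bm v_ig_i(A)$ vanishes on $L(P)$, where $\deg g_i<\delta$ and
not all $g_i$ are zero. Let $j$ be the largest index with $g_j\ne0$.
Apply this form to $A^t\bm w_j$ with $t<4\delta$. The terms with $i<j$
vanish by (d), and hence $\bm v_jg_j(A)A^t\bm w_j=0$. Thus
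$(\bm v_jA^t\bm w_j)_{t<4\delta}$ has linear complexity at most
$\deg g_j<\delta$, contrary to (d). Finally, $\delta\rho\le n$, and each
row of $V$ has at most $2\delta$ ones.
\end{proof}

\begin{prop}
\label{prop:split-time}
Let $k\le b$, $h=O(\log n)$ and $\deg P\le\Delta$, and put
$m=k(\Delta+\delta)$. Algorithm~\ref{alg:split} uses $\sO(m)$ products
and $\sO(m(n+b^{\omega-1}))$ operations.
\end{prop}
\begin{proof}
In every recursive call, the first argument has degree at most
$\Delta+h\delta$. Consider a call with $l\ge1$ columns, not counting the
calls that it makes. The residuals and their $O((h+1)\delta)$ iterates
under $A$ take $\sO(l(\Delta+\delta))$ products by
Proposition~\ref{prop:horner}, with $O(n)$ operations for each product.
Multiplying an iterate by $V_1$ also takes $O(n)$ operations, by
Proposition~\ref{prop:split}(c). This gives the matrices $H_t$.

Since $V_1$ has at most $l$ rows, $Q$ and $QC_2$ cost
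$\sO(l^\omega\delta)$ operations. Cutting $P_2$ into blocks of at most
$l$ rows, we obtain $P_2Q$ with $\sO(bl^{\omega-1}(\Delta+\delta))$
operations. For $l=1$, Lemma~\ref{lem:leaf} costs $\sO(n\delta)$
operations. Thus the call takes
$\sO(l(\Delta+\delta)(n+b^{\omega-1}))$ operations. There are at most
$h+1$ levels of recursion, and on each level the numbers $l$ add up to
at most $k$.
\end{proof}

\section{Deterministic calculation of annihilating modules}
\label{sec:block}

From now on, put $h=\lceil\log_2b\rceil$ and $\Lambda=4(h+3)^4$.

By Proposition~\ref{prop:split}, Algorithm~\ref{alg:split} returns
either many relations of small degree or rows that make many dimensions
visible. Relations bound $\dim L(P)$ from above, and rows bound it from
below. Algorithm~\ref{alg:rows} adjusts $\delta$ so that the two bounds
differ by a factor of at most $\Lambda$. We write $P_J$ for the columns
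of $P$ indexed by $J$.

\begin{algorithm}[ht]
\caption{Constructing row vectors that detect a large part of $L(P)$}
\label{alg:rows}
\begin{algorithmic}[1]
\Input{$P\in\K[\lambda]^{b\times k}$ with $k\le b$ and
  $k\deg P\le2n$;}
\Output{$(V,C)$ as in Proposition~\ref{prop:rows};}
\Function{Rows}{$P$}
\State find the rows $I$ and columns $J$ of a maximal nonsingular
  submatrix of $[P]$;
\State $V\gets$ the rows $\bm e_i^T$ for $i\in I$;\quad
  $C\gets$ a basis over $\K$ of the kernel of $[P]$;
\While{$J\ne\emptyset$}
  \For{$\delta=1,2,4,\dots$}
    \State $(V',C')\gets$ \Call{Split}{$P_J$, $\delta$, $h$};
    \State append the rows of $V'$ to $V$;
    \State \textbf{if} $C'$ has at least $\#J/2$ columns
      \textbf{then} break;
  \EndFor
  \State append the columns of $C'$ to $C$, with zeros outside $J$;
  \State remove from $J$ the indices of a maximal independent set of
    rows of $C'$;
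\EndWhile
\State \Return $(V,C)$;
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{prop}
\label{prop:rows}
Algorithm~\ref{alg:rows} has the cost \eqref{eq:cost}. The matrix $V$
has $\sO(b)$ rows and $\sO(n)$ nonzero entries. The matrix
$C\in\K[\lambda]^{k\times k}$ is nonsingular, $[PC]=0$, and
\begin{equation}
  \label{eq:sandwich}
  \dim L(P)\le|C|\le\Lambda\vis(V,P).
\end{equation}
\end{prop}
\begin{proof}
Let $\nu$ denote the current value of $\vis(V,P)$. It never decreases
and never exceeds $n$. We claim that, at every call of \textsc{Split},
\begin{equation}
  \label{eq:delta}
  \delta\cdot\#J\le4(h+3)^2\nu .
\end{equation}
The initial rows of $V$ are independent on $L(P)$, so $\#J\le\nu$. This
proves the claim for $\delta=1$. If $\delta>1$, the preceding call, made
with $\delta/2$, returned fewer than $\#J/2$ columns. By
Proposition~\ref{prop:split}(b), it returned $\rho>\#J/(2(h+3)^2)$
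rows. By Proposition~\ref{prop:split}(c), $\nu\ge\rho\delta/2$, and
\eqref{eq:delta} follows.

Hence each ``for'' loop ends after $O(\log n)$ calls. Each pass of the
``while'' loop at least halves $\#J$, so there are at most $h+1$
passes. By Proposition~\ref{prop:split}(a) and \eqref{eq:delta}, a pass
increases $|C|$ by at most $(h+2)\delta\cdot\#J\le4(h+3)^3\nu$. Since
initially $|C|=0$, the second inequality in \eqref{eq:sandwich} holds.

Order the rows of $C$ as follows: first those outside the initial set
$J$, then the others in the order of their removal. Then $C$ is block
lower triangular. Its first diagonal block is square and nonsingular,
because the initial columns $J$ form a basis of the column space of
$[P]$. The other diagonal blocks are nonsingular by the choice of the
removed rows. Thus $C$ is nonsingular. Clearly $[PC]=0$, and
\eqref{eq:upper} gives the first inequality in \eqref{eq:sandwich}.

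The initialization has the cost \eqref{eq:cost} by
Proposition~\ref{prop:horner} and (T2). There are $O(\log^2n)$ calls of
\textsc{Split}, each with $\#J\cdot(\deg P+\delta)=\sO(n)$. Each has
the cost \eqref{eq:cost} by Proposition~\ref{prop:split-time}, and adds
at most $b$ rows and $2n$ nonzero entries to $V$. By (T4), selecting the
rows of $C'$ costs $\sO((\#J)^\omega\delta)=\sO(nb^{\omega-1})$
operations.
\end{proof}

We now apply Algorithm~\ref{alg:rows} to a candidate basis until it
passes verification.

\begin{algorithm}[ht]
\caption{Calculating the annihilating module}
\label{alg:ann}
\begin{algorithmic}[1]
\Input{black boxes for $A\in\K^{n\times n}$ and
  $U\in\K^{n\times b}$, $1\le b\le n$;}
\Output{a reduced basis of $\ann(A,U)$;}
\State $(V,R_0)\gets$ \Call{Rows}{$E$}, where $E$ has order $b$;
\Loop
  \State $P\gets$ a reduced basis of $\ann'_V(A,U)$;
    \Comment{Proposition~\ref{prop:pseudo}}
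  \State \textbf{if} $[P]=0$ \textbf{then} \Return $P$;
  \State let $P^{(0)}$ consist of the columns of $P$ of degree $0$;
  \State for $i\ge1$, let $P^{(i)}$ consist of those with degree in
    $[2^{i-1},2^i)$;
  \For{each nonempty $P^{(i)}$}
    \State append to $V$ the rows returned by \Call{Rows}{$P^{(i)}$};
  \EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:block}
Let $\K$ be any field, $A\in\K^{n\times n}$ and $U\in\K^{n\times b}$
with $1\le b\le n$. Algorithm~\ref{alg:ann} deterministically calculates
a reduced basis $R$ of $\ann(A,U)$, which satisfies $|R|\le n$. It uses
$\sO(n)$ products of $A$ or $U$ by a vector and
$\sO(n^2+nb^{\omega-1})$ further operations in $\K$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:rows}, $R_0$ is nonsingular, $[R_0]=0$ and
$|R_0|\le\Lambda n$. In every round, $|P|\le n$ by \eqref{eq:codim}. So
there are at most $g=\lfloor\log_2n\rfloor+2$ nonempty groups $P^{(i)}$,
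and each satisfies the input condition of Algorithm~\ref{alg:rows}. If
$[P]=0$, then $\ann'_V(A,U)\subset\ann(A,U)$, and the output is
correct.

We bound the number of rounds. By the definition of $P$,
\begin{equation}
  \label{eq:hidden}
  L(P)=\{\bm w\in L(E)\mid VA^t\bm w=\bm0\text{ for all }t\ge0\}.
\end{equation}
Put $r=\dim L(P)$. Since $L(P)$ is the sum of the spaces $L(P^{(i)})$,
one of them has dimension at least $r/g$. By \eqref{eq:sandwich}, the
enlarged matrix $V^+$ at the end of the round satisfies
\[
  \vis(V^+,P)\ge r/(g\Lambda).
\]
By \eqref{eq:hidden}, the value of $r$ in the next round is
$r-\vis(V^+,P)\le r(1-1/(g\Lambda))$. Initially $r\le n$. Hence $r=0$
after $O(g\Lambda\log n)=O(\log^6n)$ rounds, and the algorithm stops.

Algorithm~\ref{alg:rows} is therefore called $O(\log^7n)$ times. In
particular, $V$ has $\sO(b)$ rows and $\sO(n)$ nonzero entries
throughout. By Propositions~\ref{prop:horner}, \ref{prop:pseudo} and
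\ref{prop:rows}, each round has the cost \eqref{eq:cost}, which proves
the theorem.
\end{proof}

\begin{rem}
For $b\le n^{1/(\omega-1)}$, the bound in Theorem~\ref{thm:block} is
$\sO(n)$ products and $\sO(n^2)$ operations. If products by $U$ cost no
more than those by $A$, the whole block is thus treated within the
bound for a single vector.
\end{rem}

\section{Efficient calculation of unit minimal annihilating polynomials}
\label{sec:unit}

Fix $1\le b\le n$ and divide $\{1,\dots,n\}$ into $T=\lceil n/b\rceil$
consecutive blocks $B_1,\dots,B_T$ of size at most $b$. We apply
Theorem~\ref{thm:block} once for each block. The total cost is then
\begin{equation}
  \label{eq:total}
  \sO(n^2/b)\text{ products by }A\text{ and }
  \sO(n^3/b+n^2b^{\omega-2})\text{ operations.}
\end{equation}

To pass from a block to its individual vectors, we use a second binary
splitting. It is essentially the diagonalization by kernel bases of
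\citet{ZLS15}.

\begin{thm}
\label{thm:unit}
Let $\K$ be any field, $A\in\K^{n\times n}$ and $1\le b\le n$. The
polynomials $\pi_{A,1},\dots,\pi_{A,n}$ and the minimal polynomial of
$A$ are calculated deterministically at the cost \eqref{eq:total}.
\end{thm}
\begin{proof}
For each $t$, apply Theorem~\ref{thm:block} to the matrix of the unit
vectors $\bm e_j$, $j\in B_t$. A product by this matrix only copies
entries.

Suppose that $U$ has $k\ge2$ columns and that a basis $R$ of
$\ann(A,U)$ with $|R|\le n$ is known. Let $S$ consist of some columns
of the identity matrix of order $k$. Then $\bm p\in\ann(A,US)$ if and
only if $S\bm p=R\bm c$ for some polynomial vector $\bm c$, and this
$\bm c$ is unique. Apply (T5) to the matrix $(R\ \ {-S})$, with $s_i$
equal to its column degrees. The lower part of the result is a basis
$R'$ of $\ann(A,US)$ with $|R'|\le|R|\le n$. This costs
$\sO(nk^{\omega-1})$ operations.

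Do this for both halves of the columns of $U$, and continue
recursively. At the leaves we obtain the polynomials $\pi_{A,j}$,
$j\in B_t$, up to constant factors. On each of the $O(\log n)$ levels
the numbers $k$ add up to at most $b$, so a level costs
$\sO(nb^{\omega-1})$ operations. Summing over $t$ gives
\eqref{eq:total}. The minimal polynomial is
$\lcm(\pi_{A,1},\dots,\pi_{A,n})$, which takes $\sO(n^2)$ more
operations.
\end{proof}

Theorem~\ref{thm:block} makes no genericity assumption, so it applies
equally to submatrices of $A$. This gives the remaining results. For the
characteristic polynomial we use a block form of the classical
recurrence on leading principal submatrices \citep[cf.][]{Ber84}.

\begin{thm}
\label{thm:other}
Let $\K$ be any field, $A\in\K^{n\times n}$ and $1\le b\le n$. Each of
the following is calculated deterministically at the cost
\eqref{eq:total}:
\begin{enumerate}
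\item[\rm(a)] the characteristic polynomial and the determinant of $A$;
\item[\rm(b)] the inverse of $A$, if $A$ is nonsingular;
\item[\rm(c)] the rank of $A$, a maximal nonsingular submatrix and a
  basis of the null space.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Let $A_t$ be the principal submatrix indexed by
$B_1\cup\dots\cup B_t$, let $\chi_t$ be its characteristic polynomial,
and put $\chi_0=1$. A product by $A_t$ takes one product by $A$. Let
$U_t$ consist of the last $\#B_t$ unit vectors of the space on which
$A_t$ acts. Calculate a basis $R$ of $\ann(A_t,U_t)$ by
Theorem~\ref{thm:block}, and $N=(\lambda E-A_t)^{-1}U_tR$ by
Proposition~\ref{prop:horner}. Jacobi's identity for the minors of an
inverse gives
\[
  \frac{\chi_{t-1}}{\chi_t}
  =\det\bigl(U_t^T(\lambda E-A_t)^{-1}U_t\bigr)
  =\frac{\det(U_t^TN)}{\det R}.
\]
In particular, $U_t^TN$ is nonsingular. Since $|U_t^TN|\le|R|\le n$,
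both determinants on the right cost $\sO(nb^{\omega-1})$ operations by
(T6). Thus $\chi_t$ is obtained from $\chi_{t-1}$ at the cost
\eqref{eq:cost}. The characteristic polynomial of $A$ is $\chi_T$, and
$\det A=(-1)^n\chi_T(0)$.

(b) Let $A$ be nonsingular, let $U$ be any black box with at most $b$
columns, and let $R$ be the basis of $\ann(A,U)$ given by
Theorem~\ref{thm:block}. We claim that $R(0)$ is nonsingular. Suppose
that $R(0)\bm c=\bm0$ for a constant vector $\bm c$. Then
$\bm p=R\bm c/\lambda$ is polynomial and $A[\bm p]=\bm0$. So
$\bm p\in\ann(A,U)$, which means that $\bm c/\lambda$ is polynomial.
Hence $\bm c=\bm0$. Now \eqref{eq:horner} at $\lambda=0$ gives
\begin{equation}
  \label{eq:solve}
  A^{-1}U=-N(0)R(0)^{-1}.
\end{equation}
Thus $A^{-1}U$ is calculated at the cost \eqref{eq:cost}. Apply this to
the $T$ blocks of unit vectors.

(c) We write $A_{I,J}$ for a submatrix, and $*$ for the set of all
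indices. Start with $I=J=\emptyset$. Before step $t$, the matrix
$A_{I,J}$ is nonsingular, $J\subset B_1\cup\dots\cup B_{t-1}$, and the
columns $J$ span all the columns in these blocks.

In step $t$, calculate $X=(A_{I,J})^{-1}A_{I,B_t}$ by \eqref{eq:solve}.
To do so, pad $A_{I,J}$ to order $n$ with an identity block, and pad
$A_{I,B_t}$ with zero rows. A product by either matrix takes one
product by $A$. With $O(b)$ more products, form
\[
  W=A_{*,B_t}-A_{*,J}X .
\]
The rows $I$ of $W$ vanish. By (T2), find a maximal nonsingular
submatrix $W_{I',J'}$ and a basis $Z$ of the kernel of $W$. Each column
$\bm z$ of $Z$ gives a null vector of $A$, with entries $\bm z$ on
$B_t$, entries $-X\bm z$ on $J$, and zeros elsewhere. The submatrix
$A_{I\cup I',J\cup J'}$ has determinant
$\pm\det A_{I,J}\det W_{I',J'}\ne0$, and the columns $J\cup J'$ span
the columns in $B_t$. So we may replace $I$ and $J$ by $I\cup I'$ and
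$J\cup J'$. The step has the cost \eqref{eq:cost}.

At the end, $\#J$ is the rank of $A$, and we have found $n-\#J$ null
vectors. Those from step $t$ vanish on the later blocks and are
independent on $B_t$. Hence they form a basis of the null space.
\end{proof}

\begin{cor}
\label{cor:sparse}
Let $\K$ be any field, and suppose that a product by
$A\in\K^{n\times n}$ takes at most $\mu$ operations, where
$n\le\mu\le n^{\omega-1}$. Then all the objects in
Theorems~\ref{thm:unit} and \ref{thm:other} are calculated
deterministically with
\[
  \sO\bigl(n^2\mu^{(\omega-2)/(\omega-1)}\bigr)
\]
arithmetic operations in $\K$. For $\mu=\sO(n)$, this is
$\sO(n^{3-1/(\omega-1)})$.
\end{cor}
\begin{proof}
The cost \eqref{eq:total} amounts to $\sO(n^2\mu/b+n^2b^{\omega-2})$
operations. Take $b=\lceil\mu^{1/(\omega-1)}\rceil$.
\end{proof}

\begin{rem}
The bound is smaller than $n^\omega$ by a power of $n$ whenever
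$\mu\le n^{\omega-1-\varepsilon}$ for a fixed $\varepsilon>0$. For
$\mu=\sO(n)$, it is $\sO(n^{2.5})$ with classical matrix multiplication,
and $O(n^{2.271})$ with $\omega=2.3714$ \citep{ADVXXZ25}. Over
$\mathbb C$, the exponent $9/4$ announced by \citet{OAI26} would give
$O(n^{2.2+\varepsilon})$ for every $\varepsilon>0$.
\end{rem}

\begin{rem}
In Theorem~\ref{thm:unit} and in parts (a) and (b) of
Theorem~\ref{thm:other}, the $T$ runs of Algorithm~\ref{alg:ann} do not
depend on one another and can be assigned to different processors.
\end{rem}

\section{Concluding remarks}
\label{sec:concl}

For a given starting block with fast products, the random left
projection in the block Wiedemann method can be replaced by a sparse
matrix of zeros and ones, constructed from the candidates that fail
verification. The price is a polylogarithmic factor. As a consequence,
the unit minimal annihilating polynomials and several other basic
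objects of a sparse matrix are calculated over every field, without
randomness, with an exponent below that of the underlying matrix
multiplication.

Our estimates count field operations and do not control the growth of
coefficients over $\mathbb Q$. The logarithmic factors are large, and we
make no claim about practical running time. The factor $n/b$ in
\eqref{eq:total} comes from visiting every block of unit vectors. We do
not know whether it can be removed, that is, whether the minimal
polynomial or the determinant of a sparse matrix over an arbitrary field
can be calculated deterministically with $\sO(n^2)$ operations.

\end{document}
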